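\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal convergence rate of multi-block alternating minimization with one strongly convex block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The alternating minimization algorithm (AMA) solves separable convex problems with linear equality constraints in which one block is strongly convex. With two blocks, inertia reduces the squared error in that block to $O(1/K^2)$ after $K$ subproblems. Yang, Tang and Peng added inertia to the three-block AMA, observed no gain over relaxation, and asked for a multi-block scheme. In this paper, we determine the best possible worst-case error for any number $m\geq3$ of blocks. Over all deterministic methods that solve $K$ subproblems of the merely convex blocks, in any adaptive order and with any penalties, the optimal value of the squared error times the strong convexity constant is
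\[
(1+o(1))\sqrt{\frac{m(m-1)(m-2)}{12}}\;\frac{R_wR_x}{K},
\]
where $R_w$ and $R_x$ bound the dual and primal solutions. Thus the acceleration available for two blocks is lost for three or more. We attain the constant with a cyclic multi-block AMA, which we analyze in infinite-dimensional Hilbert spaces. Every parallel method is worse by a factor of at least $\sqrt3$. For three blocks, the same constant is optimal among randomized methods.

\section{Introduction}

Decomposition problems in imaging and statistics often take the form
\begin{equation}\label{P}
\begin{aligned}
\min_{x_0,\dots,x_n}\ & f_0(x_0)+f_1(x_1)+\dots+f_n(x_n)\\
\textrm{s.t. }\ & L_0x_0+L_1x_1+\dots+L_nx_n=b.
\end{aligned}
\end{equation}
Here $H$ and the $H_i$ are real Hilbert spaces, $f_i:H_i\to(-\infty,+\infty]$ are proper, lower semicontinuous and convex, $L_i:H_i\to H$ are bounded and linear, and $b\in H$. The function $f_0$ is $\mu$-strongly convex, so the optimal block $x_0^*$ is unique. There are $m=n+1$ blocks in total.

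For $n=1$, the AMA of Tseng \cite{Tseng} minimizes the Lagrangian in $x_0$ and the augmented Lagrangian in $x_1$. Goldstein et al.\ \cite{Goldstein} and Beck and Teboulle \cite{BT} accelerated it by Nesterov's inertial step, which gives $\|x_0^k-x_0^*\|^2=O(1/k^2)$. For $n=2$, the direct extension of the alternating direction method of multipliers (ADMM) can diverge \cite{CHYY}. Davis and Yin \cite{DY} obtained a convergent method by applying their three-operator splitting to the dual problem:
\begin{equation}\label{AMA}
\left\{
\begin{aligned}
x_0^{k+1}&=\arg\min_x\{f_0(x)-\ip{w^k}{L_0x}\},\\
x_1^{k+1}&=\arg\min_x\{f_1(x)-\ip{w^k}{L_1x}+\tfrac\gamma2\|L_0x_0^{k+1}+L_1x+L_2x_2^k-b\|^2\},\\
x_2^{k+1}&=\arg\min_x\{f_2(x)-\ip{w^k}{L_2x}+\tfrac\gamma2\|L_0x_0^{k+1}+L_1x_1^{k+1}+L_2x-b\|^2\},\\
w^{k+1}&=w^k-\gamma(L_0x_0^{k+1}+L_1x_1^{k+1}+L_2x_2^{k+1}-b).
\end{aligned}\right.
\end{equation}
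Yang, Tang and Peng \cite{YTP} sought to accelerate \eqref{AMA} by inertia and relaxation. They proved convergence, including strong convergence of the strongly convex block. In their experiments, however, inertia added nothing to relaxation, in line with the observations of Poon and Liang \cite{PL} on ADMM. They also asked whether the generalized forward-backward splitting \cite{Raguet} yields a scheme for general $n$. This leaves two basic questions. Can the fast AMA be extended beyond two blocks by any means? If not, what is the best multi-block method?

Several related results are known. Accelerated primal-dual methods have mixed rates $O(1/k^2)+O(1/k)$; see Chen, Lan and Ouyang \cite{CLO}, and Valkonen and Pock \cite{VP} for partially strongly convex problems. Recent accelerations of three-operator splitting are given in \cite{CSR,SCR}. Ouyang and Xu \cite{OX} proved lower bounds for methods that access a coupling matrix through matrix-vector products. Chen et al.\ \cite{CSYZZ} found the exact minimax KKT residual among linear-span schemes built on the linearized ADMM map. The closest work is that of Woodworth and Srebro \cite{WS}. They determined, up to constant and logarithmic factors, how many proximal calls are needed to minimize a sum of Lipschitz convex functions. Their deterministic bound for function values corresponds to the order $n^{3/2}/K$ in our normalization. To our knowledge, these results do not give the optimal error in one strongly convex block of \eqref{P}. Nor do they give a sharp constant for a general number of blocks, or identify the best order in which to visit them.

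In this paper, we answer both questions. Let $E_K$ be the smallest worst-case value of $\mu\|X-x_0^*\|^2$ that a deterministic method with output $X$ can guarantee after solving $K$ subproblems of the blocks $1,\dots,n$ (Definition \ref{method}). We prove that
\begin{equation}\label{main}
E_K=\Big(1+O\Big(\frac{\ln K}{K}\Big)\Big)\,C_n\frac{R_wR_x}{K},
\qquad C_n=\sqrt{\frac{n^3-n}{12}} .
\end{equation}
The constant $C_n$ vanishes at $n=1$, which is the case of the fast AMA, and is positive for $n\ge2$.

Our contributions are the following. (i) We construct a cyclic multi-block AMA that attains \eqref{main} and solves each subproblem once per iteration. (ii) We prove the matching lower bound for all adaptive orders and penalties, without a linear-span assumption. It applies in particular to every rule for the inertial and relaxation parameters in \cite{YTP}. (iii) We show that parallel methods, including those derived from the generalized forward-backward splitting, lose a factor of at least $\sqrt3$, and that randomization does not help for three blocks.

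Section 2 collects two standard facts and defines the model of computation. Section 3 contains the algorithm and its convergence theorem. Section 4 proves the lower bounds and deduces \eqref{main}. We close with two open questions.

\section{Preliminaries}

From now on $n\ge2$. We write $\Pi$ for the orthogonal projection of $\mathbb R^n$, or of $H^n$, onto the vectors whose entries sum to zero. The vector
\[
c=(n-1,\,n-3,\,\dots,\,1-n),\qquad c_i=n+1-2i,
\]
has zero sum and satisfies $\|c\|^2=(n^3-n)/3=4C_n^2$.

Let $f_0$ be $\mu$-strongly convex, let $L_0\neq0$, and put $\beta=\mu/\|L_0\|^2$. For $p\in H$, define
\[
x(p)=\arg\min_x\{f_0(x)-\ip{p}{L_0x}\},\qquad h(p)=f_0^*(L_0^*p).
\]
The function $h$ is convex, and its gradient $\nabla h(p)=L_0x(p)$ is $1/\beta$-Lipschitz \cite[Chapter 18]{BC}. Its Bregman distance is $D(p,p')=h(p)-h(p')-\ip{\nabla h(p')}{p-p'}$.

\begin{lemma}\label{breg}
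For all $p,p'\in H$,
\begin{gather*}
D(p,p')=f_0(x(p'))-f_0(x(p))-\ip{p}{L_0(x(p')-x(p))},\\
\frac\mu2\|x(p)-x(p')\|^2\le D(p,p')\le\frac1{2\beta}\|p-p'\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
The identity follows from $h(p)=\ip p{L_0x(p)}-f_0(x(p))$. Together with strong convexity it gives the first inequality. The second is the descent lemma.
\end{proof}

The next statement is the minimax theorem \cite{Sion} applied to $(F,t)\mapsto\ip Fy+tF_i$.

\begin{lemma}\label{sion}
Let $W\subset\mathbb R^n$ be nonempty, compact and convex, and let $y\in\mathbb R^n$. With $\sup\emptyset=-\infty$,
\[
\sup\{\ip Fy: F\in W,\ F_i=0\}=\inf_{t\in\mathbb R}\max_{F\in W}\{\ip Fy+tF_i\}.
\]
\end{lemma}

A saddle point of the Lagrangian $\sum_{i=0}^n f_i(x_i)-\ip w{\sum_{i=0}^nL_ix_i-b}$ is a tuple $(x_0^*,\dots,x_n^*,w^*)$ such that
\begin{equation}\label{kkt}
L_i^*w^*\in\partial f_i(x_i^*)\quad(i=0,\dots,n),\qquad \sum_{i=0}^nL_ix_i^*=b .
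\end{equation}
Our algorithm treats general $L_i$ and $b$. The lower bounds hold already for identity operators.

\begin{definition}\label{class}
Fix $\mu,R_w,R_x>0$. The class $\mathcal P$ consists of the problems \eqref{P} with $H=H_i=\ell^2$, $L_i=I$, $b=0$ and $\mu$-strongly convex $f_0$ that have a saddle point with
\[
\|w^*\|\le R_w,\qquad \sum_{i=1}^n\|x_i^*\|^2\le R_x^2 .
\]
\end{definition}

\begin{definition}\label{method}
A \emph{call} to block $i$ submits a query $(y,\rho)$ and receives
\[
\arg\min_x\Big\{f_i(x)-\ip yx+\frac\rho2\|x\|^2\Big\}.
\]
Here $y\in\ell^2$ and $\rho>0$; for $i=0$ we also allow $\rho=0$. A \emph{method with budget $K$} makes at most $K$ calls in total to the blocks $1,\dots,n$, and at most a fixed finite number of calls to block $0$. It then returns a point $X$. The block to be called, the query and the output are arbitrary functions of the earlier answers and of $n,K,\mu,R_w,R_x$. We set
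\[
E_K=\inf_{\textrm{methods}}\ \sup_{\mathcal P}\ \mu\|X-x_0^*\|^2 .
\]
A method is \emph{parallel} if $K=nN$ and it calls the blocks $1,\dots,n$ in $N$ stages, once each per stage, fixing all $n$ queries of a stage before any of them is answered.
\end{definition}

On $\mathcal P$, every subproblem of ADMM, of \eqref{AMA} and of the algorithm in \cite{YTP} is a call in this sense.

\section{An optimal multi-block AMA}

In this section, we state the algorithm and bound its error. Choose
\begin{equation}\label{q}
\gamma>0,\qquad q\ge\frac{24\gamma}{\beta(n^2-1)}=\frac{8n\gamma}{\beta\|c\|^2}.
\end{equation}
For $k\ge0$, let $\sigma_k=k/(k+q)$ and $\kappa_k=(1-\sigma_k^2)\|c\|^2$. Let $A_0=0$. For $k\ge1$ and $i=1,\dots,n$, put $\Delta_k=\sigma_k-\sigma_{k-1}$ and
\begin{equation}\label{par}
\begin{aligned}
\lambda_i^k&=\sigma_{k-1}+\frac{i-1}n\Delta_k,
&\Lambda_k&=\sum_{i=1}^n\lambda_i^k=n\sigma_{k-1}+\frac{n-1}2\Delta_k,\\
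A_k&=A_{k-1}+\Lambda_k,
&\varepsilon_k&=\frac{\kappa_k}{2n\Lambda_k},\qquad \xi_i^k=\frac{(i-1)(n+1-i)}n\Delta_k,\\
\theta_i^k&=2\xi_i^k+\varepsilon_k,
&\pi_i^k&=(n-1)\lambda_i^k+\xi_i^k+\varepsilon_k .
\end{aligned}
\end{equation}
These numbers are nonnegative, and $\Lambda_k,\varepsilon_k,\pi_i^k>0$.

\medskip
\noindent\rule{\textwidth}{0.6pt}

\noindent\textbf{Algorithm 1} Cyclic multi-block AMA

\noindent\textbf{Input:} $w^0\in H$ and $x_i^0\in H_i$ for $i=1,\dots,n$. Set $u^0=s^0=w^0$ and
\[
z=(z_1,\dots,z_n)=\gamma\,\Pi(L_1x_1^0,\dots,L_nx_n^0).
\]
For $k=1,2,\dots$, perform the following steps.
\begin{enumerate}
\item Set $v^k=(A_{k-1}s^{k-1}+\Lambda_ku^{k-1})/A_k$ and $x_0^k=\arg\min_x\{f_0(x)-\ip{v^k}{L_0x}\}$.
\item For $i=1,\dots,n$ in this order, compute
\begin{align*}
y&=z_i+\theta_i^ku^{k-1}-\frac\gamma n(L_0x_0^k-b),\\
x_i^k&\in\arg\min_x\Big\{f_i(x)+\frac1{2\gamma\pi_i^k}\|\gamma L_ix-y\|^2\Big\},\qquad
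w_i^k=\frac{y-\gamma L_ix_i^k}{\pi_i^k},\\
z_i&\leftarrow z_i-2(n-1)\lambda_i^kw_i^k,\qquad z_j\leftarrow z_j+2\lambda_i^kw_i^k\quad(j\ne i).
\end{align*}
\item Set $u^k=\Lambda_k^{-1}\sum_{i=1}^n\lambda_i^kw_i^k$ and $s^k=(A_{k-1}s^{k-1}+\Lambda_ku^k)/A_k$.
\end{enumerate}
\textbf{Output} after $N$ iterations: $X^N=\frac12\big(\bar x_0^N+x(s^N)\big)$, where $\bar x_0^N=A_N^{-1}\sum_{k=1}^N\Lambda_kx_0^k$.

\noindent\rule{\textwidth}{0.6pt}
\medskip

As in the AMA, block $0$ minimizes only the Lagrangian. For the other blocks and $N\ge2$, we use the averages
\[
\bar x_i^N=\frac n{B_i^N}\sum_{k=1}^N\lambda_i^kx_i^k,\qquad B_i^N=n\sum_{k=1}^N\lambda_i^k=A_N-\frac{\sigma_Nc_i}2 .
\]
The analysis rests on three assumptions.

(A1). The function $f_0$ is $\mu$-strongly convex and $L_0\ne0$.

(A2). There is a saddle point $(x_0^*,\dots,x_n^*,w^*)$.

(A3). The subproblems in step 2 have solutions. This holds, for example, if $L_1,\dots,L_n$ are bounded below.

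\begin{theorem}\label{upper}
Assume (A1)--(A3) and \eqref{q}, and let
\[
Q=\gamma^2\sum_{i=1}^n\|L_i(x_i^0-x_i^*)\|^2+\|c\|^2\|w^0-w^*\|^2 .
\]
Then Algorithm 1 has the following properties.

\noindent{\rm(i)} For every $N\ge1$,
\[
\mu\|X^N-x_0^*\|^2\le\frac Q{4\gamma A_N},\qquad
A_N\ge n\max\Big\{\frac{N^2}{4(N+q)},\ N-1-q\ln\Big(1+\frac Nq\Big)\Big\}.
\]

\noindent{\rm(ii)} As $N\to\infty$,
\[
\Big\|\sum_{i=0}^nL_i\bar x_i^N-b\Big\|=O(1/N),\qquad
\Big|\sum_{i=0}^nf_i(\bar x_i^N)-\sum_{i=0}^nf_i(x_i^*)\Big|=O(1/N).
\]
\end{theorem}

\begin{proof}
Write $\hat p=p-w^*$ for $p\in H$, and put
\[
g_i^k=L_i(x_i^k-x_i^*),\qquad G_i(x)=f_i(x)-f_i(x_i^*)-\ip{w^*}{L_i(x-x_i^*)}\ge0 .
\]
The optimality condition in step 2 is $L_i^*w_i^k\in\partial f_i(x_i^k)$. Hence
\begin{equation}\label{mono}
\ip{g_i^k}{\hat w_i^k}\ge G_i(x_i^k)\ge0\qquad(i=1,\dots,n).
\end{equation}
Within iteration $k$, we omit the superscript $k$ from quantities with a block index.

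\emph{Step 1: a moving reference point.}
We follow an auxiliary vector $d\in\mathbb R^n$. It starts at $0$, and it is updated whenever $z$ is, by
\[
d_i\leftarrow d_i-2(n-1)\lambda_i,\qquad d_j\leftarrow d_j+2\lambda_i\quad(j\ne i).
\]
Suppose that $d=\sigma_{k-1}c$ at the start of iteration $k$. At the end of that iteration,
\[
d_i=\sigma_{k-1}c_i+2\Lambda_k-2n\lambda_i=\sigma_kc_i,
\]
so the supposition holds for every $k$. Just before block $i$ is treated,
\[
d_i=\sigma_{k-1}c_i+2\sum_{j<i}\lambda_j=(n-1)\sigma_{k-1}+\frac{(i-1)(i-2)}n\Delta_k=(n-1)\lambda_i-\xi_i .
\]
In particular, $\pi_i=d_i+\theta_i$ at that moment. Since $d$ has zero sum, the update for block $i$ increases $\|d\|^2$ by $-4n\lambda_id_i+4n(n-1)\lambda_i^2=4n\lambda_i\xi_i$. Summing over $i$ gives $4n\sum_i\lambda_i\xi_i=\kappa_{k-1}-\kappa_k$. Therefore
\begin{equation}\label{mass}
2n\varepsilon_k\Lambda_k=\kappa_k,\qquad 2n\sum_{i=1}^n\lambda_i\theta_i=\kappa_{k-1}.
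\end{equation}

Using the current values of $z$ and $d$, define
\[
\zeta_j=z_j-\gamma\Big(L_jx_j^*+\frac{L_0x_0^*-b}n\Big)-d_jw^*\qquad(j=1,\dots,n).
\]
Let $\zeta^k$ be the value of $\zeta$ at the end of iteration $k$. By \eqref{kkt}, the vector $\zeta$ always has zero sum, and its initial value is $\zeta^0=\gamma\Pi\big(L_j(x_j^0-x_j^*)\big)_{j=1}^n$. It is updated by the same rule as $z$, with $\hat w_i$ in place of $w_i$. Just before the update for block $i$, the equations of step 2 and $\pi_i=d_i+\theta_i$ give
\begin{equation}\label{zeta}
\zeta_i=\gamma\Big(g_i+\frac{g_0}n\Big)+\pi_i\hat w_i-\theta_i\hat u^{k-1}.
\end{equation}

\emph{Step 2: the convex blocks.}
The update for block $i$ changes $\|\zeta\|^2$ by $-4n\lambda_i\ip{\zeta_i-(n-1)\lambda_i\hat w_i}{\hat w_i}$. Insert \eqref{zeta} and use $\pi_i-(n-1)\lambda_i=(\theta_i+\varepsilon_k)/2$. The change then equals
\[
-4\gamma\lambda_i\ip{ng_i+g_0}{\hat w_i}
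-2n\lambda_i\Big(\varepsilon_k\|\hat w_i\|^2+\theta_i\|w_i-u^{k-1}\|^2-\theta_i\|\hat u^{k-1}\|^2\Big).
\]
We sum over $i$ and apply \eqref{mono}, \eqref{mass}, the bound $\theta_i\ge\varepsilon_k$ and the convexity of $\|\cdot\|^2$. This yields
\begin{equation}\label{sweep}
\begin{aligned}
\|\zeta^k\|^2+\kappa_k\|\hat u^k\|^2\le{}&\|\zeta^{k-1}\|^2+\kappa_{k-1}\|\hat u^{k-1}\|^2-\kappa_k\|u^k-u^{k-1}\|^2\\
&-4\gamma\Lambda_k\ip{g_0}{\hat u^k}-4\gamma n\sum_{i=1}^n\lambda_iG_i(x_i).
\end{aligned}
\end{equation}

\emph{Step 3: the strongly convex block.}
Let $\varphi=D(\cdot,w^*)$. This function is convex and nonnegative, it differs from $h$ by an affine function, and $\nabla\varphi(v^k)=g_0$. By Lemma \ref{breg},
\begin{align*}
\varphi(s^k)&\le\varphi(v^k)+\ip{g_0}{s^k-v^k}+\tfrac1{2\beta}\|s^k-v^k\|^2,\\
\varphi(v^k)+\ip{g_0}{s^{k-1}-v^k}&\le\varphi(s^{k-1}),\\
\varphi(v^k)+\ip{g_0}{w^*-v^k}&=-D(w^*,v^k)=-G_0(x_0^k).
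\end{align*}
Multiply these relations by $A_k$, $A_{k-1}$ and $\Lambda_k$, respectively, and add. We have $A_ks^k=A_{k-1}s^{k-1}+\Lambda_ku^k$ and $A_k(s^k-v^k)=\Lambda_k(u^k-u^{k-1})$, so
\begin{equation}\label{first}
A_k\varphi(s^k)+\Lambda_kG_0(x_0^k)\le A_{k-1}\varphi(s^{k-1})+\Lambda_k\ip{g_0}{\hat u^k}+\frac{\Lambda_k^2}{2\beta A_k}\|u^k-u^{k-1}\|^2 .
\end{equation}
Next, $\Lambda_k\le n\sigma_k$, and $\sigma_j\ge j\sigma_k/k$ for $j\le k$. Hence
\begin{equation}\label{A}
A_k=n\sum_{j=0}^{k-1}\sigma_j+\frac{n-1}2\sigma_k\ge\frac{nk-1}2\sigma_k\ge\frac{nk\sigma_k}4 .
\end{equation}
Together with \eqref{q}, this gives
\[
\frac{2\gamma\Lambda_k^2}{\beta A_k}\le\frac{8n\gamma}{\beta(k+q)}\le\frac{q\|c\|^2}{k+q}=(1-\sigma_k)\|c\|^2\le\kappa_k .
\]
Set $\mathcal E_k=\|\zeta^k\|^2+\kappa_k\|\hat u^k\|^2+4\gamma A_k\varphi(s^k)$, so that $\mathcal E_0\le Q$. Adding $4\gamma$ times \eqref{first} to \eqref{sweep} and summing over $k$, we arrive at
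\begin{equation}\label{energy}
\mathcal E_N+4\gamma\sum_{k=1}^N\Big(\Lambda_kG_0(x_0^k)+n\sum_{i=1}^n\lambda_i^kG_i(x_i^k)\Big)\le Q .
\end{equation}

(i) By Lemma \ref{breg}, $\varphi(s^N)\ge\frac\mu2\|x(s^N)-x_0^*\|^2$ and $G_0(x_0^k)\ge\frac\mu2\|x_0^k-x_0^*\|^2$. Thus \eqref{energy} and convexity give
\[
4\gamma A_N\,\mu\|X^N-x_0^*\|^2\le 2\gamma A_N\,\mu\big(\|x(s^N)-x_0^*\|^2+\|\bar x_0^N-x_0^*\|^2\big)\le Q .
\]
The first bound on $A_N$ is \eqref{A}. The second follows from
\[
\sum_{j=0}^{N-1}\sigma_j=N-1-\sum_{j=1}^{N-1}\frac q{j+q}\ge N-1-q\ln\Big(1+\frac Nq\Big).
\]

(ii) By \eqref{energy}, the sequences $\zeta^k$ and $g_0^k$ are bounded and $\|\hat u^k\|=O(\sqrt k)$. Moreover, $\theta_i^k=O(1/k)$ and $\pi_i^k\to n-1$. Suppose that $\zeta$ is bounded, uniformly in $k$, just before block $i$ is treated. Then \eqref{zeta} shows that $\gamma g_i^k+\pi_i^k\hat w_i^k$ is bounded. By \eqref{mono}, both $g_i^k$ and $\hat w_i^k$ are bounded, and so is $\zeta$ after the update. By induction on $i$, all the sequences $g_i^k$ are bounded.

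The update for block $i$ changes $\sum_jd_j\zeta_j$ by
\[
-2n\lambda_i\big(\zeta_i+d_i\hat w_i-2(n-1)\lambda_i\hat w_i\big)
=-2\gamma\lambda_i(ng_i+g_0)-2n\lambda_i\big(\varepsilon_k\hat w_i-\theta_i\hat u^{k-1}\big).
\]
Put $Y_k=\sigma_k\sum_jc_j\zeta_j^k+\kappa_k\hat u^k$, which is bounded, and $\bar g_i=L_i(\bar x_i^N-x_i^*)$. Summing the last display and using \eqref{mass}, we get
\[
Y_0-Y_N=2\gamma\Big(A_N\bar g_0+\sum_{i=1}^nB_i^N\bar g_i\Big).
\]
The $\bar g_i$ and the differences $B_i^N-A_N$ are bounded. Hence $\sum_{i=0}^nL_i\bar x_i^N-b=\sum_{i=0}^n\bar g_i=O(1/N)$. Finally, \eqref{energy} and convexity give $0\le G_i(\bar x_i^N)=O(1/N)$ for each $i$, and the objective error equals $\sum_{i=0}^nG_i(\bar x_i^N)+\ip{w^*}{\sum_{i=0}^n\bar g_i}$.
\end{proof}

\begin{remark}\label{tuned}
Suppose that $\|w^0-w^*\|\le R_w$ and $\sum_{i=1}^n\|L_i(x_i^0-x_i^*)\|^2\le R_x^2$. Take $\gamma=2C_nR_w/R_x$ and the smallest admissible $q$, namely $q=4nR_w/(\beta C_nR_x)$. Then Theorem \ref{upper} gives
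\[
\mu\|X^N-x_0^*\|^2\le\frac{C_nR_wR_x}{A_N}\le\frac{4C_nR_wR_x}{nN}+\frac{16R_w^2}{\beta N^2}.
\]
The last term has the order of the fast AMA. The term before it does not involve $\mu$ or $L_0$. The parameters do not depend on $N$.
\end{remark}

\begin{remark}
Two ingredients of Algorithm 1 are known. If block $0$ is removed and we formally set $\sigma_k=1$, step 2 becomes the fully relaxed Douglas--Rachford splitting on the complete graph \cite{BCN,Tam}, which extends the three-operator scheme of Ryu \cite{Ryu}. The averaging in steps 1 and 3 is the form of Nesterov's acceleration used in \cite{AT,CLO}. We add the growth of the weights inside each sweep and the terms in $u^{k-1}$. They make $Q$ free of cross terms between the primal and dual errors, which is needed for the sharp constant.
\end{remark}

\section{Lower complexity bounds}

In this section, we show that the constant attained by Algorithm 1 cannot be improved. We use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. As in \cite{WS}, the hard problem is a chain whose links are shared among the blocks. Our method of sharing them rests on the next lemma. Throughout, we put
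\[
M=\frac{\mu R_x}{R_w}+\frac{R_w}{\mu R_x}.
\]

\subsection{A lemma on the order of the calls}

\begin{lemma}\label{flow}
For every sequence $i_1,\dots,i_K\in\{1,\dots,n\}$ there are $F^1,\dots,F^K\in\mathbb R^n$ such that $\|F^K\|\le1$ and
\[
\sum_{i=1}^nF^t_i=1,\qquad F^t_{i_t}=0\quad(1\le t\le K),\qquad\|F^{t+1}-F^t\|\le\frac1{C_n}\quad(1\le t<K).
\]
\end{lemma}

\begin{proof}
Let $p_l=2l(n-l)/\|c\|^2$ for $l=0,\dots,n$. These numbers are nonnegative and sum to $1$. They satisfy $p_0=p_n=0$ and $p_l-p_{l-1}=2c_l/\|c\|^2$. For $y\in\mathbb R^n$ with ordered entries $y_{(1)}\le\dots\le y_{(n)}$, define
\[
U(y)=\sum_{l=1}^{n-1}p_l\,y_{(l)},\qquad U^+(y)=\sum_{l=1}^{n-1}p_l\,y_{(l+1)} .
\]
Since $c$ has zero sum, the Cauchy--Schwarz inequality gives
\begin{equation}\label{U1}
U^+(y)-U(y)=-\frac2{\|c\|^2}\sum_{l=1}^nc_l\,y_{(l)}\le\frac{\|\Pi y\|}{C_n}.
\end{equation}
Suppose that $y'$ differs from $y$ in at most one entry. Then at most $l$ entries of $y'$ are smaller than $y_{(l)}$, so $y'_{(l+1)}\ge y_{(l)}$. Hence
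\begin{equation}\label{U2}
U^+(y')\ge U(y).
\end{equation}

Let $\mathcal B$ be the closed ball of radius $1/C_n$ about $0$ in the zero-sum subspace. Define compact convex sets, backward in $t$, by
\[
W_K=\Big\{F\ge0:\ \sum_iF_i=1,\ F_{i_K}=0\Big\},\qquad W_t=\{F\in W_{t+1}+\mathcal B:\ F_{i_t}=0\}.
\]
We claim that
\begin{equation}\label{claim}
\sup_{F\in W_t}\ip Fy\ge U(y)\qquad\textrm{for all }y\in\mathbb R^n.
\end{equation}
For $t=K$, the left side is $\max_{i\ne i_K}y_i\ge y_{(n-1)}\ge U(y)$. Assume \eqref{claim} for $t+1$. Then $W_{t+1}\neq\emptyset$, and by \eqref{U1}, for every $y'$,
\[
\max_{F\in W_{t+1}+\mathcal B}\ip F{y'}\ge U(y')+\frac{\|\Pi y'\|}{C_n}\ge U^+(y').
\]
By Lemma \ref{sion}, $\sup_{F\in W_t}\ip Fy$ is the infimum of this maximum over all $y'$ that agree with $y$ outside the entry $i_t$. So \eqref{U2} gives \eqref{claim} for $t$.

In particular, $W_1$ is nonempty. Choose $F^1\in W_1$, and then successively $F^{t+1}\in W_{t+1}$ with $F^t-F^{t+1}\in\mathcal B$. Finally, $F^K\in W_K$ implies $\|F^K\|\le1$.
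\end{proof}

For the cyclic order, one can take the cyclic shifts of $(p_0,\dots,p_{n-1})$, whose steps have length exactly $1/C_n$. These points form a known periodic billiard orbit in the regular simplex \cite{BR}. Lemma \ref{flow} shows that no other order forces longer steps.

\subsection{Deterministic methods}

\begin{theorem}\label{lower}
Let $K\ge1$.

\noindent{\rm(i)} For every method with budget $K$ there is a problem in $\mathcal P$ on which
\[
\mu\|X-x_0^*\|^2\ge\frac{C_nR_wR_x}{K+C_nM}.
\]

\noindent{\rm(ii)} For every parallel method with budget $K$ there is a problem in $\mathcal P$ on which
\[
\mu\|X-x_0^*\|^2\ge\frac{\sqrt3\,C_nR_wR_x}{K+\sqrt3\,C_nM}.
\]
\end{theorem}

\begin{proof}
By adding unused calls, we may assume that the budget is exhausted. In case (i), each call to one of the blocks $1,\dots,n$ counts as a stage. The number $T$ of stages and a parameter $r$ are
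\[
\textrm{(i)}\quad T=K,\quad r=\frac1{C_n};\qquad\qquad
\textrm{(ii)}\quad T=\frac Kn,\quad r=\sqrt{\frac{4n}{n^2-1}}=\frac n{\sqrt3\,C_n}.
\]
In both cases the asserted bound equals $R_wR_x/(Tr+M)$. Fix
\begin{equation}\label{aJ}
a=R_w\sqrt{\frac r{Tr+M}},\qquad J=\frac{R_x}{\sqrt{r(Tr+M)}},\qquad\tau=\sqrt{\frac{\mu J}a}.
\end{equation}

\emph{Step 1: a family of problems.}
Let $e_1,\dots,e_{T+1}$ be orthonormal vectors, and let $O_0,\dots,O_T$ be subsets of $\{1,\dots,n\}$. They will be chosen in Step 2. Put
\[
\nu_0=-e_1,\qquad\nu_s=e_s-e_{s+1}\quad(1\le s<T),\qquad\nu_T=e_T-\tau^{-1}e_{T+1},
\]
and let $\omega_0=-a$ and $\omega_s=0$ for $s\ge1$. We call the equation $\ip w{\nu_s}=\omega_s$ \emph{link} $s$, and we give it to the blocks in $O_s$. For $i=1,\dots,n$, let $f_i$ be the support function of the affine subspace
\[
V_i=\{w:\ \ip w{\nu_s}=\omega_s\textrm{ for all }s\textrm{ with }i\in O_s\}.
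\]
Let $f_0(\alpha e_{T+1})=\mu\alpha^2/2$ for $\alpha\in\mathbb R$, and let $f_0=+\infty$ off this line. The point
\[
w^*=a(e_1+\dots+e_T)+\tau a\,e_{T+1}
\]
satisfies every link, so each $V_i$ is nonempty. A query $(y,\rho)$ has the answer $\ip y{e_{T+1}}e_{T+1}/(\mu+\rho)$ at block $0$. At block $i\geq1$, it has the answer $(y-P_{V_i}y)/\rho$, where $P_{V_i}$ is the projection onto $V_i$.

We need one observation. Suppose that $i\notin O_s$ and that $y$ is orthogonal to $e_{s+1},\dots,e_{T+1}$. Project $y$ onto the set defined by those links of block $i$ that have index less than $s$. This moves $y$ only within $\operatorname{span}\{e_1,\dots,e_s\}$, so the resulting point also satisfies every link with index greater than $s$. It is therefore $P_{V_i}y$. Thus the answer depends only on the links with index less than $s$.

\emph{Step 2: the resisting oracle.}
We run the method and answer every call to block $0$ with $0$. Once the queries of stage $t$ have been submitted, we choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all query vectors so far. The sets $O_s$ are as follows.

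In case (i), let $O_0=\{1,\dots,n\}$, and let $O_t=\{1,\dots,n\}\setminus\{i_t\}$, where $i_t$ is the block called at stage $t$. In case (ii), split $\{1,\dots,n\}$ into two sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $O_0,O_1,\dots$ alternate between them.

In both cases, if block $i$ is called at stage $t$, then $i\notin O_s$ for some $s\in\{t-1,t\}$. We answer using only the links of block $i$ with index less than $s$, which are already defined. When the method returns $X$, we choose a unit vector $e_{T+1}$ orthogonal to $e_1,\dots,e_T$, to all query vectors and to $X$.

The query vectors of stage $t$ are orthogonal to $e_t,\dots,e_{T+1}$, and those sent to block $0$ are orthogonal to $e_{T+1}$. By Step 1, all our answers are correct for the problem now defined. Hence the method returns $X$ on this problem.

\emph{Step 3: a saddle point.}
We choose $F^0,\dots,F^T\in\mathbb R^n$ such that $F^s$ is supported on $O_s$, its entries sum to $1$, and
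\[
\|F^s-F^{s-1}\|\le r\quad(1\le s\le T),\qquad\|F^T\|\le1 .
\]
In case (i), we apply Lemma \ref{flow} to the order that the method actually used, and set $F^0=F^1$. In case (ii), we let $F^s$ be uniform on $O_s$. Then $\|F^s-F^{s-1}\|^2=\lfloor n/2\rfloor^{-1}+\lceil n/2\rceil^{-1}\le r^2$. Define
\[
x_0^*=\frac J\tau\,e_{T+1},\qquad
x_i^*=J\sum_{s=0}^TF_i^s\nu_s=J\sum_{s=1}^T(F_i^s-F_i^{s-1})e_s-\frac J\tau F_i^Te_{T+1}\quad(i\ge1).
\]
These vectors sum to zero. For $i\ge1$, the vector $x_i^*$ is normal to $V_i$ and $w^*\in V_i$, so $w^*\in\partial f_i(x_i^*)$. Also $\ip{w^*}{e_{T+1}}=\tau a=\mu J/\tau$, so $w^*\in\partial f_0(x_0^*)$. Thus \eqref{kkt} holds.

By \eqref{aJ}, $aJ=R_wR_x/(Tr+M)$, and
\begin{align*}
\|w^*\|^2&=Ta^2+\mu aJ=R_w^2\,\frac{Tr+\mu R_x/R_w}{Tr+M}\le R_w^2,\\
\sum_{i=1}^n\|x_i^*\|^2&\le Tr^2J^2+\frac{aJ}\mu=R_x^2\,\frac{Tr+R_w/(\mu R_x)}{Tr+M}\le R_x^2 .
\end{align*}
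So the problem belongs to $\mathcal P$. Since $X$ is orthogonal to $e_{T+1}$,
\[
\mu\|X-x_0^*\|^2\ge\frac{\mu J^2}{\tau^2}=aJ=\frac{R_wR_x}{Tr+M}.\qedhere
\]
\end{proof}

\subsection{Randomized methods for three blocks}

A randomized method may also use a random seed. Its choices are measurable, and its bounds on the numbers of calls hold for every seed. The next proof uses the device of \cite{WS} of making each link insensitive to small inner products.

\begin{theorem}\label{random}
Let $n=2$ and $K\geq1$. Every randomized method with budget $K$ satisfies
\[
\sup_{\mathcal P}\ \mathbb E\,\mu\|X-x_0^*\|^2\ge\frac{C_2R_wR_x}{K+C_2M}.
\]
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1)$. We use the construction above with $T=K$ and $r=\sqrt2=1/C_2$, and with $O_s$ alternating between $\{1\}$ and $\{2\}$. Each $F^s$ is the corresponding coordinate vector. In \eqref{aJ}, we multiply both radii by $1-\epsilon$, which leaves $M$ unchanged.

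For $\eta>0$, replace link $s$ by the inequality $\ip w{\nu_s}\le\omega_s+\eta$, and let $f_0(\alpha e_{K+1})=\mu\alpha^2/2+\eta|\alpha|$. Call this problem $P$. Let $w^\eta\in\operatorname{span}\{e_1,\dots,e_{K+1}\}$ satisfy every link with equality, and put $J_\eta=\tau(\ip{w^\eta}{e_{K+1}}-\eta)/\mu$. As $\eta\to0$, we have $w^\eta\to w^*$ and $J_\eta\to J$. For small $\eta$, the formulas of Step 3 with $w^\eta,J_\eta$ in place of $w^*,J$ therefore give a saddle point, and $P\in\mathcal P$. This holds for any choice of the orthonormal vectors $e_s$.

The normals $\nu_s$ that belong to one block are pairwise orthogonal. So block $i\in\{1,2\}$ answers
\[
\frac1\rho\sum_{s:\,i\in O_s}\frac{\max\{\ip y{\nu_s}-\omega_s-\eta,\,0\}}{\|\nu_s\|^2}\,\nu_s .
\]
Block $0$ answers $0$ whenever $|\ip y{e_{K+1}}|\le\eta$.

For $0\le l\le K$, let $P_l$ be the problem that keeps only the links $s<l$ and has the indicator of $\{0\}$ as $f_0$. It belongs to $\mathcal P$ and depends only on $e_1,\dots,e_l$. A run of the method on $P_l$ produces finitely many random vectors in $\ell^2$, namely its query vectors and its output. The coordinates of each of them tend to zero. By dominated convergence, we can choose $e_1,\dots,e_{K+1}$ successively among the standard basis vectors so that the following event has probability at least $1-\epsilon$: every vector $y$ produced on $P_l$ satisfies
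\begin{equation}\label{small}
|\ip y{e_s}|\le\frac\eta{2+\tau^{-1}}\qquad(0\le l<s\le K+1).
\end{equation}

On this event, we show by induction on $l\le K$ that the runs on $P,P_l,\dots,P_K$ agree until the $(l+1)$-st query to the blocks $1,2$ has been submitted, or until the output is returned. Calls to block $0$ never separate the runs. Indeed, such a query is produced on $P_K$, so by \eqref{small} it is answered by $0$ on $P$ as well. This proves the case $l=0$. If the claim holds for some $l<K$, the $(l+1)$-st query is produced on $P_l$. By \eqref{small}, the links $s\ge l+1$ contribute nothing to its answer. The answer is thus the same on $P,P_{l+1},\dots,P_K$, which proves the claim for $l+1$.

Hence, on this event, the output on $P$ equals the output on $P_K$, and $|\ip X{e_{K+1}}|\le\eta$. For small $\eta$, it follows that
\[
\mathbb E\,\mu\|X-x_0^*\|^2\ge(1-\epsilon)\,\mu\,(J_\eta/\tau-\eta)^2 .
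\]
Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof.
\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{minimax}
Let $n\ge2$ and $q=4nR_w/(\mu C_nR_x)$. Whenever the denominator on the right is positive,
\[
\frac{C_nR_wR_x}{K+C_nM}\ \le\ E_K\ \le\ \frac{C_nR_wR_x}{K-2n-nq\ln(1+K/q)} .
\]
In particular, \eqref{main} holds for fixed $n,\mu,R_w,R_x$, and
\[
\lim_{K\to\infty}K\,E_K=\sqrt{\frac{n^3-n}{12}}\;R_wR_x .
\]
For $n=2$, the same bounds hold for randomized methods and the expected error.
\end{theorem}

\begin{proof}
The lower bounds are Theorems \ref{lower}(i) and \ref{random}. For the upper bound, run $N=\lfloor K/n\rfloor$ iterations of Algorithm 1 from the origin, with the parameters of Remark \ref{tuned} and $\beta=\mu$. This takes $nN\le K$ calls to the blocks $1,\dots,n$ and $N+1$ calls to block $0$. Its error is at most $C_nR_wR_x/A_N$, and Theorem \ref{upper}(i) gives $A_N\ge K-2n-nq\ln(1+K/q)$.
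\end{proof}

\begin{remark}
The problems in Theorem \ref{lower} are equality-constrained quadratic programs. Their dimension grows with $K$, and $f_0$ is finite only on a line. The lower bounds therefore do not exclude faster rates in a fixed dimension or for a smooth $f_0$, such as the quadratic noise term in the stable principal component pursuit tested in \cite{YTP}.
\end{remark}

\section{Conclusions}

We have determined the optimal worst-case rate, with its leading constant, for recovering the strongly convex block of a separable convex problem. As soon as two other blocks are merely convex, no deterministic choice of inertia, relaxation, penalties or order of updates restores the $O(1/K^2)$ rate of the fast AMA. The best error is asymptotic to $C_nR_wR_x/K$, and a cyclic multi-block AMA attains it. This gives an optimal scheme for the multi-block problem raised in \cite{YTP}. Since the generalized forward-backward splitting evaluates its resolvents in parallel, any scheme derived from it is asymptotically worse by a factor of at least $\sqrt3$.

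Adding blocks equal to the indicator of $\{0\}$ in Theorem \ref{random} shows that randomization cannot improve the order $1/K$ for any $n\ge2$. The results of \cite{WS} suggest that it does improve the dependence on $n$.

\noindent\textbf{Question 1.} \textit{What is the optimal constant for randomized methods when $n\ge3$?}

The two bounds in Theorem \ref{minimax} differ by a relative term of order $\ln K/K$.

\noindent\textbf{Question 2.} \textit{Is the logarithm in this term necessary?}

\end{document}
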